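# WHICH RECOURSE PROBLEMS CAN CONDITIONAL AGGREGATION COMPRESS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-augmented column-and-constraint generation (C&CG) replaces the recourse value of a two-stage robust problem by a network that pools component features into a short vector. The Conditional Set Decoder (CSD) needs one pooled coordinate when the recourse separates across components. We determine when a bounded number suffices for coupled recourse. For discrete recourse with objective uncertainty, approximation to a fixed error per component is possible with boundedly many pooled sums if and only if the problem is approximately a relaxed knapsack-type program with boundedly many linking rows. Equivalently, feasibility approximately depends only on counts over boundedly many component types. Necessity holds for arbitrary continuous encoders, arbitrary output maps, and repeated pooling. Sufficiency holds with one ReLU CSD of bounded size. We then show that assignment recourse admits essentially no compression in one pooling round. For every fixed $\delta>0$, any pooled state of dimension $n^{2-\delta}$ takes the same value on two $n\times n$ instances with optimal rewards $n-o(n)$ and $o(n)$. The same holds for binary inputs and a state of $n^{2-\delta}$ bits. Learned C&CG can then stop after one iteration with a vanishing fraction of the optimal robust reward.

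## 1 INTRODUCTION

A planner who commits to projects, facilities, or admissible assignments before observing uncertainty solves a two-stage robust optimization (2RO) problem,

$$\min_{x\in X}\max_{\xi\in\Xi}Q(x,\xi),\tag{1}$$

where $Q$ is the optimal value of a recourse problem. Neur2RO substitutes a set network for $Q$ inside C&CG, with a guarantee that depends linearly on the prediction error (Dumouchelle et al., 2024). The network is embedded in a mixed-integer program, so it must remain small as instances grow.

Anonymous (2027) showed that the order of aggregation affects this requirement. Their CSD encodes each aligned pair $(x_i,\xi_i)$ and then sums. It represents $x^\top\xi$ with one pooled coordinate, whereas separate encoders need one per component. In the examples behind this separation, however, no constraint couples the recourse decisions of different components. Budgets, capacities, and assignment constraints all do. This leaves open which coupled problems have a compact and accurate surrogate.

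Our contributions are:

- We characterize the discrete recourse families with objective uncertainty that boundedly many pooled sums can approximate (Theorem 1). A single CSD layer already covers this entire class.
- We prove that one round of pooling needs dimension $n^{2-o(1)}$ to approximate the assignment value within any factor $n^{o(1)}$ (Theorem 3). Storing the whole input takes dimension $n^2$.
- We show that this obstruction causes premature termination of learned C&CG, however the network is trained (Corollary 4).

## 2 Related Work

**Learning-augmented C&CG.** The guarantee of Dumouchelle et al. (2024) takes prediction accuracy as a hypothesis. Anonymous (2027) prove lower bounds for separate aggregation and give conditional constructions for separable recourse. Our lower bounds apply to conditional aggregation itself. In a related setting, Le & Weber (2026) obtain size-independent features for graph optimization values.

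**Set representations and aggregation.** Universality of Deep Sets (Zaheer et al., 2017) requires a pooled dimension that grows with the set size (Wagstaff et al., 2022; Syed et al., 2026). These topological arguments construct particular hard targets. Bhattacharyya (2026) proves lower bounds for stacked pooling when the sums are noisy. Theorem 1 classifies a whole class of targets and allows exact real arithmetic. Its condition on types is an approximate form of partial symmetry (Blais et al., 2015).

**Sums of nonconvex sets.** The Shapley–Folkman theorem says that a sum of many sets is close to its convex hull (Starr, 1969). Sums of non-flat continua or thick sets have interior points (Banakh et al., 2019; Kominers, 2026). We need to attain a prescribed point exactly while keeping most summands fixed, which Lemma 5 provides.

**Sketches of matchings.** For estimating matching size in dynamic streams, Assadi et al. (2017) prove lower bounds of $n^{2-O(\varepsilon)}$ bits at factor $1+\varepsilon$ and $\Omega(n/\alpha^2)$ bits at factor $\alpha$. Those bounds allow randomization. Ours concerns deterministic encoders, remains nearly quadratic at every factor $n^{o(1)}$, and covers real-valued states. We borrow the use of induced matchings with shared and private vertices from Assadi et al. (2016). Our additional step uses the spread theorem of Frankston et al. (2021) to control which of two colliding inputs contains the large matching.

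## 3 Preliminaries

### 3.1 Discrete recourse

There are $N$ components, each of which selects an option $y_i\in[q]$, subject to $y\in Y$ for a nonempty $Y\subseteq[q]^N$. The decision, uncertainty, and attributes of component $i$ determine a cost vector $c_i\in[0,1]^q$. The recourse value is

$$Q_Y(c)=\min_{y\in Y}\sum_{i=1}^N c_i(y_i).\tag{2}$$

Changing $k$ components of $c$ changes $Q_Y$ by at most $k$. For $y\in[q]^N$, put $c^y_i=\mathbf 1-e_{y_i}$. Then $Q_Y(c^y)=\operatorname{dist}(y,Y)$, the Hamming distance. The *error* of an approximation is its largest absolute error over all $c\in[0,1]^{qN}$. This models a surrogate deployed across scenarios and across instances with different nominal costs.

Packing recourse is included. If $Y\subseteq\{0,1\}^N$ is downward closed, the best reward $\zeta^\top y$ subject to $y\le x$ is $P_Y(x\odot\zeta)$, where $P_Y(w)=\max_{y\in Y}w^\top y$. Moreover, $Q_Y(c)=\sum_ic_i(0)-P_Y(w)$ for $w_i=(c_i(0)-c_i(1))_+$. Thus $P_Y$ and $Q_Y$ are interchangeable at the cost of one pooled sum.

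### 3.2 Pooling networks

Let $z_i\in Z_i$, where each $Z_i$ is a compact convex subset of a Euclidean space containing $0$. A *pooling network with $d$ sums* computes

$$s_j=\sum_{i=1}^N\phi_{ij}(z_i;s_1,\dots,s_{j-1}),\qquad j\in[d],\tag{3}$$

and outputs $h(s)$. We call $s$ its *transcript*. Each $\phi_{ij}$ is continuous in $z_i$. Its dependence on $i$ and on earlier sums is arbitrary, as is $h$. The network is *one-round* if no encoder depends on earlier sums.

CSD is one-round, with pooled dimension $d$. Equation (3) also covers stacked Deep Sets layers and attention through a fixed number of inducing points. In these cases $d$ counts the pooled scalars over all layers.

### 3.3 Linking formulations

Let $\Delta_q$ be the probability simplex. A *linking formulation with $m$ rows* consists of columns $a_{io}\in\mathbb R^m$ and a closed set $K\subseteq\mathbb R^m$ for which the following problem is feasible:

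$$Q_{A,K}(c)=\min\Big\{\sum_i c_i^\top p_i:\ p\in\Delta_q^N,\ \ Ap:=\sum_{i,o}a_{io}p_{io}\in K\Big\}.\tag{4}$$

The components interact only through $m$ linear totals, whose coefficients do not depend on $c$. When $K$ imposes upper bounds, (4) is a relaxed multidimensional knapsack problem. A nonconvex $K$ permits logical conditions on the totals.

## 4 Motivation

Consider two packing problems. If at most $k$ items may be selected, then

$$P_Y(w)=\min_{\lambda\in[0,1]}\Big\{k\lambda+\sum_i(w_i-\lambda)_+\Big\}.$$

A grid of prices gives error $\varepsilon N$ with $O(1/\varepsilon)$ sums. If instead at most one item from each of $N/2$ pairs may be selected, there are $N/2$ prices, and this construction no longer has bounded size. Could a learned encoder find a different compression?

Approximate collisions of pooled states cannot settle this question. An encoder may store information at arbitrarily small scales, and the output map may read it. On binary inputs, the single sum $\sum_i2^{-i}z_i$ stores everything. A converse must therefore produce exactly equal transcripts on inputs with different recourse values.

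## 5 Limits of Conditional Aggregation

### 5.1 Characterization of compressible recourse

**Theorem 1** (Pooled sums and linking rows)**.** *Fix $q\ge2$, and let $\mathcal Y$ be any family of nonempty sets $Y\subseteq[q]^N$, with $N$ varying. The following are equivalent. Each statement is required for every $\varepsilon>0$ and every $Y\in\mathcal Y$, and "bounded" means bounded in terms of $\varepsilon$ and $\mathcal Y$ only.*

*(a) A pooling network with a bounded number of sums approximates $Q_Y$ with error at most $\varepsilon N$.*

*(b) A linking formulation with a bounded number of rows approximates $Q_Y$ with error at most $\varepsilon N$.*

*(c) The components can be split into a bounded number of types so that permuting the entries of any $y\in Y$ within types gives a point within distance $\varepsilon N$ of $Y$.*

*(d) A ReLU CSD with a bounded number of parameters, whose rows consist of $c_i$ and a one-hot type label of bounded length, approximates $Q_Y$ with error at most $\varepsilon N$.*

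*Quantitatively, let $\varepsilon\in(0,1)$ and let $M=M(d,\varepsilon)$ be as in Theorem 2. A network with $d$ sums and error $E$ yields a linking formulation with error at most $2E+2\varepsilon N+3M$. It has at most $M$ rows, and at most $d$ rows if the network is one-round. Conversely, $m$ rows and error $E$ yield a CSD with error at most $E+3\varepsilon N$ and pooled dimension at most $\mathrm e(m+1)(2\mathrm eq^2/\varepsilon)^m$.*

The proof reads the formulation off the network. For a CSD, the column $a_{io}$ is the encoder's output at the cost vector $\mathbf 1-e_o$, except on boundedly many components. An accurate CSD of small dimension has therefore learned a constraint matrix for its problem.

The main step is the following result, which makes no reference to optimization. A *mixed input* $\mu$ assigns a finitely supported probability measure $\mu_i$ on $Z_i$ to each component. Component $i$ is *pure* if $\mu_i$ is a point mass.

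**Theorem 2** (Exact realization of transcripts)**.** *For $d\ge1$ and $\varepsilon\in(0,1)$ there is $M=M(d,\varepsilon)\le\varepsilon^{-d}(2d)^{O(d^2)}$ with the following property. Every pooling network with $d$ sums admits continuous maps $\psi_i:Z_i\to\mathbb R^m$, with $m\le M$, and a map $S:\mathbb R^m\to\mathbb R^d$ such that, for every mixed input $\mu$, some input $z$ has transcript exactly*

$$S\Big(\sum_i\mathbb E_{\mu_i}\psi_i\Big)$$

*and agrees with $\mu$ on all but $\varepsilon N+M$ pure components. For a one-round network, one can take $m=d$.*

Suppose a target changes by at most one when a single component changes. Theorem 2 converts any network for it with error $E$ into a one-round network with at most $M$ sums and error at most $E+\varepsilon N+M$. This consequence also applies when uncertainty enters the constraints.

### 5.2 Assignment recourse

For $w\in[0,1]^{n\times n}$, let $\nu(w)$ be the maximum weight of a bipartite matching. This is the robust-assignment recourse of Anonymous (2027) with unit agent weights and task capacities. There are $n^2$ feature rows but the value is at most $n$, so error per component is too weak a criterion here.

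Consider one-round pooled states $\Phi(w)=\sum_e\phi_e(w_e)$ in either of two models:

- *Continuous model.* Each $\phi_e:[0,1]\to\mathbb R^d$ is continuous.
- *Finite model.* Inputs are binary, and the sum is taken in any commutative semigroup with at most $2^d$ elements.

**Theorem 3** (Assignment is incompressible)**.** *There is an absolute constant $C$ such that, for $2\le n\le d$ and every $\Phi$ in either model, two inputs $w,w'$ satisfy*

$$\Phi(w)=\Phi(w'),\qquad \nu(w)\ge n-\rho,\qquad \nu(w')\le\rho,\qquad \rho=(nd)^{1/3}\mathrm e^{C\sqrt{\log n}}.\tag{5}$$

Smaller states can be padded to $d=n$. An estimate that always lies in $[\nu/\alpha,\nu]$ forces $\rho\ge n/(\alpha+1)$, and hence

$$\max\{d,n\}\ge n^{2-o(1)}/\alpha^3.$$

For $\alpha=n^{o(1)}$, the optimal pooled dimension is therefore $n^{2-o(1)}$. The finite model gives the corresponding bound in bits for discrete scenarios, where dimension alone imposes no restriction.

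## 6 CONSEQUENCES FOR C&CG

**Guarantees and feature design.** For a family satisfying Theorem 1, minimizing the surrogate's worst-case value gives a decision within $2\varepsilon N$ of the robust optimum, using a network whose size is independent of $N$.

Condition (c) also tests a choice of feature rows. Take two facilities with ample capacity and one row per facility–customer pair, so that $Y=\{y:y_{1j}+y_{2j}\le1\ \text{for all }j\}$. Given $T$ types, group the $N/2$ customers by the types of their two rows. In a group of size $g$, assign $\lfloor g/2\rfloor$ customers to each facility. Permuting the entries of the second facility within the group serves $\lfloor g/2\rfloor$ customers twice. The result is at distance at least $N/4-T^2/2$ from $Y$. This family therefore fails (a), even with repeated pooling. With one row per customer, a single sum is exact.

**Premature termination.** Neur2RO's master problem evaluates its selected scenario exactly. The loop stops when no scenario is predicted to be worse than the retained ones by a positive tolerance.

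**Corollary 4** (Failure after one iteration)**.** *Fix $\delta>0$ and let $n$ be large. For every CSD of pooled dimension at most $n^{2-\delta}$, there is a two-stage robust assignment instance with $2n$ agents, $2n$ tasks, and two scenarios such that this loop, started from one of the scenarios, stops after one iteration with robust reward $o(n)$. The optimal robust reward is $n/2$.*

## 7 Conclusion

At a fixed error per component, bounded pooling handles exactly those discrete recourse problems with objective uncertainty that approximately have few linking rows. CSD attains this entire class. For assignment, one pooling round needs a state nearly as large as the input.

These results concern uniform approximation. They do not address training or accuracy on a particular instance distribution, and the constant $M$ is large. Theorem 3 is specific to one round: Sinkhorn scaling uses $n$ sums per iteration and reaches error $\varepsilon n$ in $O_\varepsilon(\log n)$ iterations (Altschuler et al., 2017). Repeated pooling along the constraints is thus a way around it. We do not determine the optimal dimension for polynomially large $\alpha$.

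## REFERENCES

N. Alon and D. West. The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the AMS*, 98, 1986.

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *NeurIPS*, 2017.

Anonymous. Conditional Set Decoder for learning-augmented column-and-constraint generation. Submitted to *ICLR*, 2027.

S. Assadi, S. Khanna, and Y. Li. On estimating maximum matching size in graph streams. In *SODA*, 2017.

S. Assadi, S. Khanna, Y. Li, and G. Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. In *SODA*, 2016.

T. Banakh, E. Jabłońska, and W. Jabłoński. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topological Methods in Nonlinear Analysis*, 54, 2019.

F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

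D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

E. Blais, A. Weinstein, and Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM Journal on Computing*, 44, 2015.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

J. Dumouchelle, E. Julien, J. Kurtz, and E. Khalil. Deep learning for two-stage robust integer optimization. arXiv:2310.04345, 2024.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

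A. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

S. Kominers. An improved bound for sumsets of thick compact sets via the Shapley–Folkman theorem. arXiv:2604.04889, 2026.

T. Le and M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.

I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely)*, 1978.

R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

A. Syed, A. Nambiar, and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 23, 2022.

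M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep Sets. In *NeurIPS*, 2017.

## A PROOFS

### A.1 Attaining a pooled state exactly

For a compact set $B$, write $h_B(u)=\max_{b\in B}u^\top b$ and $W_B(u)=h_B(u)+h_B(-u)$. A point $a$ is *$\delta$-deep* in a compact convex set $C$ if

$$u^\top a+\delta W_C(u)\le h_C(u)\quad\text{for all }u.$$

Equivalently, $a+\delta(C-C)\subseteq C$. Sets $B_1,\dots,B_N$ are *$\kappa$-light* if $W_{B_i}(u)\le\kappa\sum_kW_{B_k}(u)$ for all $i$ and $u$.

**Lemma 5** (Exact attainment)**.** *Let $\phi_i:Z_i\to\mathbb R^d$ be continuous with $\kappa$-light images. Let $a$ be $\delta$-deep in $C=\sum_i\operatorname{conv}\phi_i(Z_i)$, and suppose $\varepsilon\in(0,1)$ and $d\kappa\le\varepsilon\delta$. For a mixed input $\mu$, put*

$$b=\sum_i\mathbb E_{\mu_i}\phi_i,\qquad s=(1-\varepsilon)b+\varepsilon a.$$

*Then some input $z$ satisfies $\sum_i\phi_i(z_i)=s$ and agrees with $\mu$ on all but $\varepsilon N+d+1$ pure components.*

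*Proof.* Let $P$ be the set of pure components. For $i\in P$, let $f_i$ be the indicator of the atom of $\mu_i$. Otherwise let $f_i=0$. Define

$$L_i(u)=\max_{z_i\in Z_i}\{f_i(z_i)+u^\top\phi_i(z_i)\}.$$

The maximum is attained because $f_i$ is upper semicontinuous. It is at least the expectation under $\mu_i$, and also at least $\max u^\top\phi_i$. Averaging these two bounds gives

$$\sum_iL_i(u)-u^\top s\ \ge\ (1-\varepsilon)|P|+\varepsilon\big(h_C(u)-u^\top a\big)\ \ge\ (1-\varepsilon)|P|+\varepsilon\delta W_C(u).\tag{6}$$

We next choose near-maximizers continuously in $u$, with at most $d$ exceptions at each $u$. The device is a family of shifted grids, as in Kolmogorov (1957). For $\eta>0$, let $\Gamma_i$ be the set of $u\in\mathbb R^d$ with some coordinate in $\eta(\mathbb Z+i/N)$, and put

$$t_i(u)=\min\{1,\ (3N/\eta)\operatorname{dist}(u,\Gamma_i)\}.$$

Each coordinate of $u$ is within $\eta/(3N)$ of at most one of the $N$ progressions. Hence $t_i(u)<1$ for at most $d$ indices.

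On each open cell of the complement of $\Gamma_i$, choose a maximizer $\zeta$ for $L_i$ at the cell's center and set $z_i(u)=t_i(u)\zeta$. Set $z_i(u)=0$ on $\Gamma_i$. This defines a continuous map into $Z_i$. Since the $\phi_i$ are bounded, we can fix $\eta$ so small that $z_i(u)$ achieves at least $L_i(u)-1/N$ whenever $t_i(u)=1$. For an exceptional index, lightness shows that every point of $Z_i$ achieves at least $L_i(u)-1-\kappa W_C(u)$.

Put $F(u)=\sum_if_i(z_i(u))$ and $G(u)=\sum_i\phi_i(z_i(u))-s$. By (6) and $d\kappa\le\varepsilon\delta$,

$$F(u)+u^\top G(u)\ge\beta:=(1-\varepsilon)|P|-d-1\quad\text{for all }u.$$

The map $G$ is continuous and bounded. For each $\tau>0$, Brouwer's theorem gives a point with $u=-G(u)/\tau$. At this point, $F(u)\ge\beta$ and $\|G(u)\|_2^2\le\tau(N-\beta)$. Let $\tau\to0$ along a sequence for which $z(u)$ converges. The limit satisfies $\sum_i\phi_i(z_i)=s$. By upper semicontinuity it also satisfies $\sum_if_i(z_i)\ge\beta$. □

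Lightness can be arranged by restricting a few components. The next lemma is an analogue of the leverage-score reweighting of Cohen et al. (2015).

**Lemma 6** (Shrinking)**.** *For continuous $\phi_i:Z_i\to\mathbb R^j$ and $\kappa>0$, there is $\theta\in[0,1]^N$, with at most $j/\kappa$ entries below one, such that the sets $\phi_i(\theta_iZ_i)$ are $\kappa$-light.*

*Proof.* Let $\omega_i=W_{\phi_i(\theta_iZ_i)}$. This is a seminorm in $u$, jointly continuous in $(\theta_i,u)$ and nondecreasing in $\theta_i$. Fix $\eta>0$ and maximize $\sum_i\theta_i$ subject to

$$\omega_i(u)\le\kappa\|u\|_\theta\quad\text{for all }i,u,\qquad\text{where }\ \|u\|_\theta=\sum_k\omega_k(u)+\eta\|u\|_2.$$

The feasible set is compact and contains $0$. At a maximizer, let $\sigma_i=\max_{\|u\|_\theta=1}\omega_i(u)$. If $\theta_i<1$, then $\sigma_i=\kappa$, since otherwise $\theta_i$ could be increased.

By Auerbach's lemma, the norm $\|\cdot\|_\theta$ has a basis of unit vectors $u_1,\dots,u_j$ in which every unit vector has coefficients in $[-1,1]$. Therefore

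$$\sum_i\sigma_i\le\sum_{l=1}^j\sum_i\omega_i(u_l)\le j.$$

At most $j/\kappa$ entries of $\theta$ are thus below one. Let $\eta\to0$ along a sequence for which this set of entries is fixed and $\theta$ converges. □

### A.2 Proof of Theorem 2

We construct a finite tree of rounded transcripts, in the spirit of statistical queries (Kearns, 1998). Lemma 5 will turn a rounded transcript into an exact one. Set

$$\delta_j=(6d+6)^{-j},\quad\delta=\delta_d,\quad\kappa_d=\frac{\varepsilon\delta}{d},\quad\kappa_{j-1}=\frac{\kappa_j\delta}{2d},\quad B=\Big\lceil\frac1{\varepsilon\delta}\Big\rceil+1.$$

**The tree.** A node at level $j\in[d]$ is a prefix $v=(s_1,\dots,s_{j-1})$. The root is the empty prefix. Let $\phi_i^v:Z_i\to\mathbb R^j$ collect the first $j$ encoders, with the earlier sums fixed at $v$. Apply Lemma 6 with $\kappa_j$ to the domains of the parent, or to the $Z_i$ at the root. Call the resulting domains $Z_i^v$, and put

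$$C^v=\sum_i\operatorname{conv}\phi_i^v(Z_i^v),\qquad I^v=\{t:(v,t)\in C^v\}.$$

If the interval $I^v$ is nonempty, the children of $v$ are the pairs $(v,t)$ for $B$ equally spaced points $t\in I^v$, endpoints included. The children of level-$d$ nodes are *complete* transcripts.

There are at most $dB^{d-1}$ nodes at levels $1,\dots,d$. The set $H$ of components shrunk at some node therefore has size at most $d^2B^{d-1}/\kappa_1$. Define

$$M=d^2B^{d-1}/\kappa_1+d+1\le\varepsilon^{-d}(2d)^{O(d^2)}.$$

For $i\notin H$, let $\psi_i$ list the functions $\phi_{ij}(\cdot\,;v)$ over all these nodes $v$, where $j$ is the level of $v$. For $i\in H$, put $\psi_i=0$. In a one-round network, nodes at the same level give the same function, so $d$ coordinates suffice.

**Admissible nodes.** Given $\mu$, replace $\mu_i$ by the point mass at $0$ for $i\in H$. The resulting $\bar\mu_i$ is supported in $Z_i^v$ for every $v$. The points

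$$b^v=\sum_i\mathbb E_{\bar\mu_i}\phi_i^v\in C^v$$

are determined by $\sum_i\mathbb E_{\mu_i}\psi_i$. Call a child $(v,t)$ of a level-$j$ node *admissible* if it equals $(1-\varepsilon)b^v+\varepsilon a$ for some $a$ that is $\delta_j$-deep in $C^v$. Declare the root admissible. We claim that every admissible node $v$ at a level $j\le d$ has an admissible child.

Let $\bar C$ be the projection of $C^v$ onto the first $j-1$ coordinates, and put $\gamma=\delta_{j-1}/2$. Suppose first that $v$ has a parent $v'$. Then $v=(1-\varepsilon)b^{v'}+\varepsilon a$, where $a$ is $\delta_{j-1}$-deep in $C^{v'}$. The set $\bar C\subseteq C^{v'}$ arises by shrinking at most $d/\kappa_j$ summands of a $\kappa_{j-1}$-light family. Hence

$$h_{\bar C}\ \ge\ h_{C^{v'}}-\frac{d\kappa_{j-1}}{\kappa_j}W_{C^{v'}}\ \ge\ h_{C^{v'}}-\gamma W_{C^{v'}}.$$

It follows that $a$ is $\gamma$-deep in $\bar C$. At the root, the same statement holds trivially in $\mathbb R^0$.

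Let $g$ be the centroid of $C^v$ in its affine hull, and let $\bar g$ be its projection. By the classical Minkowski–Radon inequality, $g$ is $1/(d+1)$-deep. The point $a+\gamma(a-\bar g)$ lies in $\bar C$, so it has a lift $a'\in C^v$. Then

$$a''=\frac{a'+\gamma g}{1+\gamma}$$

projects to $a$ and has depth at least $\gamma/((1+\gamma)(d+1))\ge2\delta_j$.

The point $(1-\varepsilon)b^v+\varepsilon a''$ lies in $C^v$ and projects to $v$, so $I^v$ is nonempty. Let $\ell$ be its length. Since $\ell e_j\in C^v-C^v$, the point $a''+\tau e_j$ is $\delta_j$-deep whenever $|\tau|\le\delta_j\ell$. The corresponding values of $t$ fill a subinterval of $I^v$ of length $2\varepsilon\delta_j\ell$. The children are spaced at most $\varepsilon\delta\ell$ apart, so one of them lies in this subinterval. This also holds when $\ell=0$, and the claim follows.

**Realization.** Let $S$ return the first admissible complete transcript $s$ in a fixed ordering. Apply Lemma 5 to $\bar\mu$ at the parent $v$ of $s$. It gives an input $z$ with $\sum_i\phi_i^v(z_i)=s$. By induction on $j$ in (3), the transcript of $z$ is $s$. The input $z$ disagrees with $\mu$ on at most $|H|+\varepsilon N+d+1\le\varepsilon N+M$ pure components. □

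### A.3 Proof of Theorem 1

We identify $y\in[q]^N$ with the corresponding vertex of $\Delta_q^N$.

**From (a) to (b).** Apply Theorem 2 with $Z_i=[0,1]^q$, and set

$$a_{io}=\psi_i(\mathbf 1-e_o),\qquad K=\{Ay:y\in Y\}.$$

Every $y\in Y$ is feasible in (4), so $Q_{A,K}\le Q_Y$.

Fix $c$. An optimal solution of (4) can be chosen as a vertex $p$ of $\{p\in\Delta_q^N:Ap=Ay\}$ for some $y\in Y$. Such a vertex has at most $N+m$ positive entries, so at most $m$ of its components are fractional. Let $y'$ select the cheapest option in the support of each $p_i$. Its cost is at most $Q_{A,K}(c)$.

Let $\mu$ be the pure input $c^y$. Let $\mu'_i$ give mass $p_{io}$ to $\mathbf 1-e_o$. The two mixed inputs have the same $\psi$-sum, namely $Ay=Ap$. Theorem 2 gives inputs $z,z'$ with the same transcript, so $|Q_Y(z)-Q_Y(z')|\le2E$. The input $z$ differs from $c^y$ in at most $\varepsilon N+M$ components. The input $z'$ differs from $c^{y'}$ in at most $\varepsilon N+M+m$. Since $Q_Y(c^y)=0$,

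$$\operatorname{dist}(y',Y)=Q_Y(c^{y'})\le2E+2\varepsilon N+3M.$$

Moving from $y'$ to a nearest point of $Y$ proves

$$Q_Y(c)\le Q_{A,K}(c)+2E+2\varepsilon N+3M.$$

For $E\le\varepsilon N$ and $N\ge M/\varepsilon$, the error is at most $7\varepsilon N$. For smaller $N$, the identity matrix with $K=Y$ is an exact formulation with at most $qM/\varepsilon$ rows.

**From (b) to (d).** For $\lambda\in\mathbb R^m$, define

$$\pi_{io}(\lambda)=\max_{o'}\operatorname{clip}_{[0,1]}\big(\lambda^\top(a_{io}-a_{io'})\big),\qquad R_\lambda(c)=\sum_i\min_o\{c_i(o)+\pi_{io}(\lambda)\}\in[0,N].$$

For $b\in K\cap A(\Delta_q^N)$, linear programming duality gives

$$\min_{p\in\Delta_q^N:\,Ap=b}\ \sum_ic_i^\top p_i=\sup_\lambda\{R_\lambda(c)+\beta_b(\lambda)\},\qquad\beta_b(\lambda)=\sum_i\min_o\lambda^\top a_{io}-\lambda^\top b\le0.\tag{7}$$

Clipping at one does not change the inner minima, because some option has price zero and cost at most one.

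We use the following bound of Haussler (1995). A class of $[0,1]$-valued functions of pseudo-dimension at most $m$ has an $L_1$ $\gamma$-net of size at most $\mathrm e(m+1)(2\mathrm e/\gamma)^m$ under any probability measure. The functions

$$(i,o,o')\mapsto\operatorname{clip}_{[0,1]}\big(\lambda^\top(a_{io}-a_{io'})\big)$$

are monotone images of a vector space of dimension at most $m$, so they form such a class. Take the uniform measure and $\gamma=\varepsilon/q^2$. This partitions $\mathbb R^m$ into $D\le\mathrm e(m+1)(2\mathrm eq^2/\varepsilon)^m$ cells $\Lambda_k$, with representatives $\lambda_k$, such that $|R_\lambda-R_{\lambda_k}|\le\varepsilon N$ for $\lambda\in\Lambda_k$.

Put $\beta_{bk}=\max\{-N,\sup_{\lambda\in\Lambda_k}\beta_b(\lambda)\}$. The cutoff at $-N$ introduces only nonpositive terms, whereas (7) is nonnegative. Therefore

$$\min_b\max_{k\in[D]}\{R_{\lambda_k}(c)+\beta_{bk}\}\tag{8}$$

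is within $\varepsilon N$ of $Q_{A,K}(c)$.

Round each $\pi_{io}(\lambda_k)$ to a multiple of $\varepsilon$, and each $\beta_{bk}$ to a multiple of $\varepsilon N$. This adds at most $2\varepsilon N$ to the error. Let the type of component $i$ be its table of rounded prices. There are at most $(2+1/\varepsilon)^{qD}$ types, and at most $(2+1/\varepsilon)^D$ distinct terms remain in the outer minimum. Each encoder coordinate is now a minimum of $q$ affine functions of $c_i$ and the one-hot label. Minima and maxima have exact ReLU representations, so (8) becomes a CSD whose size is bounded in terms of $m,q,\varepsilon$.

**From (d) to (a) and (c).** The first implication is immediate. For the second, let $y'$ be a permutation of $y\in Y$ within types. The CSD gives the same output on $c^y$ and $c^{y'}$. Hence $\operatorname{dist}(y',Y)=Q_Y(c^{y'})\le2\varepsilon N$.

**From (c) to (b).** For each type and option $o$, use one row that sums $p_{io}$ over that type. Let $K$ consist of the count vectors of points of $Y$. Each fiber is a product of transportation polytopes with integer margins. Its vertices are therefore permutations of a point of $Y$ within types. Thus $Q_Y-\varepsilon N\le Q_{A,K}\le Q_Y$. □

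### A.4 Proof of Theorem 3

A *collision on an edge set $F$* is a pair of weight vectors on $F$ with

$$\sum_{e\in F}\phi_e(w_e)=\sum_{e\in F}\phi_e(w'_e).$$

Collisions on disjoint edge sets combine into a collision on their union. An edge is *flipped* if $\{w_e,w'_e\}=\{0,1\}$.

**Lemma 7** (Collisions with many flips)**.** *In either model, every $F$ with $|F|\ge128d$ has a collision that flips all but at most $|F|/8$ edges.*

*Proof.* In the continuous model we argue as in necklace splitting (Alon & West, 1986). Choose vectors $g_e\in\mathbb R^{d+1}$, any $d+1$ of which are linearly independent. By compactness, there is $\gamma>0$ such that every unit vector $u$ has $|g_e^\top u|<\gamma$ for at most $d$ edges. Put $w_e(u)=\operatorname{clip}_{[0,1]}(g_e^\top u/\gamma)$. The Borsuk–Ulam theorem gives a unit vector $u$ for which $w(u)$ and $w(-u)$ collide. All but at most $d$ edges are flipped.

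In the finite model, some fiber $\mathcal F\subseteq\{0,1\}^F$ has density at least $2^{-d}$. Let $f$ be the Hamming distance from a uniform point to $\mathcal F$, and put $a=\sqrt{d|F|/2}$. By the bounded differences inequality, a deviation of at least $a$ from the mean in a given direction has probability at most $\mathrm e^{-d}<2^{-d}$. Hence $\mathbb Ef\le a$, and then $\Pr(f\ge2a)<2^{-d}$. The coordinatewise complement of some member of $\mathcal F$ is therefore within distance $2a\le|F|/8$ of another member. □

Lemma 7 does not control the direction of a flip. The next lemma gains this control by offering several candidates for each edge.

**Lemma 8** (Matching a random sign table)**.** *There is an absolute constant $C_0$ with the following property. Let $r\ge2$ and $L\ge C_0\log r$. Let $\mathcal G\subseteq[L]^r$ have size at least $L^r/2$, and let $\chi:\mathcal G\to\{0,1\}^r$ be arbitrary. For uniform $b\in\{0,1\}^{[r]\times[L]}$, with probability at least $1/2$ some $\sigma\in\mathcal G$ satisfies $b(i,\sigma_i)=\chi(\sigma)_i$ for all $i$.*

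*Proof.* We use the spread form of the theorem of Frankston et al. (2021). Suppose a random $r$-element set $X$ satisfies $\Pr(T\subseteq X)\le\kappa^{-|T|}$ for all $T$. Include each ground element independently with probability $p\ge C'\log r/\kappa$, where $C'$ is absolute. Then, with probability at least $1/2$, the resulting set contains a set in the support of $X$.

For uniform $\sigma\in\mathcal G$, let $X_\sigma=\{(i,\sigma_i,\chi(\sigma)_i):i\in[r]\}$. Every nonempty $T$ satisfies

$$\Pr(T\subseteq X_\sigma)\le2L^{-|T|}\le(L/2)^{-|T|}.$$

The theorem thus applies with $p=1/2$ when $C_0$ is large.

Now change the sampling of the pairs $\{(i,l,0),(i,l,1)\}$ one at a time, so that exactly one uniformly chosen element of the pair is present. No $X_\sigma$ contains both elements of a pair. Given the other pairs, the event of containing some $X_\sigma$ is therefore certain, impossible, equivalent to the presence of one specified element, or equivalent to the presence of at least one. The change does not reduce its probability in any of these cases. After all changes, the random set is the graph of $b$. □

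**Parameters.** Let $t=\lceil(nd)^{1/3}\mathrm e^{C_1\sqrt{\log n}}\rceil$ and $L=\lceil C_0\log n\rceil$. We may assume $t\le n$, since otherwise (5) is trivial for $C\ge C_1$. By Behrend (1946), there is a set $B\subseteq[t]$ with no nontrivial three-term arithmetic progression and with size $r\ge t\,\mathrm e^{-O(\sqrt{\log n})}$. Choose the absolute constant $C_1$ so large that

$$r^2t\ge128nd.\tag{9}$$

In particular, $r\ge2$. Following Ruzsa & Szemerédi (1978), let $G$ be the bipartite graph with both sides $[3t]$ formed by the edge-disjoint matchings

$$M_\ell=\{(\ell+a,\ell+2a):a\in B\},\qquad\ell\in[t].$$

Each $M_\ell$ is induced. Indeed, if $(\ell+a,\ell+2a')$ is an edge, then $2a'-a\in B$, which forces $a=a'$.

**Lemma 9** (One step)**.** *Take any $n'$ vertices on each side, where $6Lt\le n'\le n$. Among them there are a set $U$ with $3Lt$ vertices on each side, a matching $J$ of size at least $n'/(64L)$ avoiding $U$, and a collision $(w,w')$ on a set of edges inside $U\cup V(J)$, such that $w=1$ on $J$ and every edge with $w'_e>0$ meets $U$.*

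*Proof.* Put $k=\lfloor n'/(2Lr)\rfloor$, so that $n'/(4Lr)\le k\le n/(2r)$. By (9) and $r\le n\le d$, we have $tr/n\ge1$. Hence $\lfloor t/k\rfloor\ge tr/n$. Choose disjoint sets $I_1,\dots,I_k\subseteq[t]$ of size $\lfloor t/k\rfloor$. Each graph $G_j=\bigcup_{\ell\in I_j}M_\ell$ has at least $r^2t/n\ge128d$ edges.

An *embedding* is a side-preserving injection of $V(G)$ into the available vertices. For every $j$ and every embedding $\iota$, fix in advance a collision on $\iota(G_j)$ from Lemma 7.

*Random placement.* On each side, create *shared* vertices $(v,l)\in[3t]\times[L]$ and *private* vertices $(j,i,l)\in[k]\times[r]\times[L]$. There are at most $n'$ of these per side. Place them among the available vertices by independent uniform injections on the two sides. Let $U$ be the set of shared vertices.

Independently for each $j$, draw a uniform index $\ell_j\in I_j$ and a uniform table $b_j\in\{0,1\}^{[r]\times[L]}$. Number the edges of $M_{\ell_j}$ by $i\in[r]$. Edge $i$ has $L$ *candidates*, defined as follows:

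- If $b_j(i,l)=1$, candidate $l$ joins the two private vertices $(j,i,l)$.
- If $b_j(i,l)=0$, it joins the $l$-th shared copies of the endpoints of edge $i$.

For $\sigma\in[L]^r$, let $\iota_\sigma$ send edge $i$ to its candidate $\sigma_i$, and send each vertex $v$ outside $M_{\ell_j}$ to $(v,1)$.

Fix $j$. Given $\ell_j$ and $b_j$, the candidate endpoints and these vertices $(v,1)$ are all distinct. Their positions therefore form a uniform list of distinct vertices on each side. This has two consequences:

1. For each fixed $\sigma$, the embedding $\iota_\sigma$ is independent of $\ell_j$.
2. The table $b_j$ is independent of the pair $(\ell_j,(\iota_\sigma)_\sigma)$.

*Selecting an embedding.* Call $\sigma$ *good* if the fixed collision on $\iota_\sigma(G_j)$ flips at least $r/2$ edges of $\iota_\sigma(M_{\ell_j})$. By property 1, the expected number of unflipped edges in this matching is at most $r/8$. Each $\sigma$ is thus bad with probability at most $1/4$. With probability at least $1/2$, at least half of all $\sigma$ are good.

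For each good $\sigma$, exchange $w$ and $w'$ if necessary so that at least $r/4$ edges of this matching have $(w_e,w'_e)=(1,0)$. Let $\chi(\sigma)$ mark exactly these edges. The good set and $\chi$ depend only on $\ell_j$ and $(\iota_\sigma)_\sigma$. By property 2 and Lemma 8, with probability at least $1/4$ overall there is a good $\sigma$ with

$$b_j(i,\sigma_i)=\chi(\sigma)_i\quad\text{for all }i.$$

Under this embedding, the marked edges have private endpoints, and all other vertices are shared.

*Combining the collisions.* By linearity of expectation, some outcome has such an embedding for at least $k/4$ indices $j$. Fix this outcome and one such embedding for each successful $j$.

Regard the private vertices $(j,i,l)$ as copies of the endpoints of edge $i$ of $M_{\ell_j}$. Every placed vertex is then a copy of a unique vertex of $G$, and each selected embedding sends a vertex to one of its copies. Since the graphs $G_j$ are edge-disjoint, so are their images. Their collisions combine.

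Different indices $j$ use different private vertices. The marked edges therefore form a matching $J$ of size at least $kr/16\ge n'/(64L)$, and $w=1$ on $J$. The only private vertices used are those of $J$. Finally, each $M_{\ell_j}$ is induced, so any used edge with two private endpoints belongs to $J$ and has $w'_e=0$. □

**Completing the proof.** Starting with $n'=n$, apply Lemma 9, remove $U\cup V(J)$, and repeat while $n'\ge6Lt$. Each step removes the same number of vertices from both sides and multiplies $n'$ by at most $1-1/(64L)$. There are at most $R=1+64L\log n$ steps.

Different steps use disjoint vertices, so their collisions combine. Set $w_e=w'_e=0$ on all remaining edges. Then $\Phi(w)=\Phi(w')$. The sets $U$ together cover the support of $w'$, and the matchings $J$ are vertex-disjoint. Hence

$$\nu(w')\le6LtR,\qquad\nu(w)\ge n-3LtR-6Lt.$$

For a sufficiently large absolute constant $C$, we have $9LtR\le(nd)^{1/3}\mathrm e^{C\sqrt{\log n}}$. This proves (5). □

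### A.5 Proof of Corollary 4

Use two disjoint $n\times n$ blocks, and let the first stage make exactly one block available. Every reward in the second block is $1/2$, so that block has robust value $n/2$. With the first block selected, the pooled state is a continuous one-round encoding of its rewards, plus a constant. Theorem 3 gives reward matrices $w,w'$ with equal pooled states, $\nu(w)=n-o(n)$, and $\nu(w')=o(n)$. Let these be the two scenarios, and start the loop from $w$.

The master problem selects the first block because $\nu(w)>n/2$. For this decision, both scenarios receive the same prediction, so the loop stops. The returned decision has robust reward $\nu(w')=o(n)$, whereas the second block attains the optimum $n/2$. □
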